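\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\suu}{\textsf{SUU}}
\newcommand{\topt}{T^{\mathrm{OPT}}}
\newcommand{\NP}{\mathrm{NP}}
\newcommand{\QP}{\mathrm{QP}}
\newcommand{\cH}{\mathcal{H}}

\title{Multiprocessor Scheduling under Uncertainty\\ is Hard to Approximate on Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In multiprocessor scheduling under uncertainty, $n$ unit jobs with precedence constraints are run on $m$ machines. Each attempt of machine $i$ at job $j$ succeeds with a known probability $p_{ij}$, and the expected makespan is to be minimized. Lin and Rajaraman gave polylogarithmic approximation algorithms for independent jobs and for tree-like precedence constraints. For independent jobs the ratio was soon lowered to $O(\log\log n)$.

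We show that for trees a polylogarithmic ratio is unavoidable, unless NP has quasi-polynomial-time algorithms. Under this assumption there is a small constant $\gamma>0$ such that the optimal expected makespan cannot be approximated within $(\log n)^{\gamma}$, even in quasi-polynomial time. Approximation within any constant factor is NP-hard. Both bounds hold for a single binary out-tree or in-tree in which every job can run on only one machine and succeeds there with the same fixed probability $p\in(0,1]$. To our knowledge, the best previous lower bound for forests was $5/4$, and superconstant bounds were known only for general dags. The same two bounds follow for preemptive scheduling of trees on unrelated machines, and for store-and-forward scheduling of simultaneous multicasts.
\end{abstract}

\section{Introduction}

A large computation is often split into small jobs and sent to computers that cannot be relied on to finish them. Some jobs need the output of others, so a failed attempt can hold up much of the remaining work. Malewicz~\cite{Mal} modeled this situation by the problem now called \emph{multiprocessor scheduling under uncertainty}, or \suu. There are $n$ unit jobs, $m$ machines, and a directed acyclic graph (dag) of dependencies. In each step every machine may attempt one job whose predecessors are complete, and an attempt of machine $i$ at job $j$ succeeds with probability $p_{ij}$. The objective is the expected time at which the last job completes.

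Trees are among the most common dependency graphs: an out-tree describes a task being divided, and an in-tree describes partial results being combined. Lin and Rajaraman~\cite{LR} gave the first approximation algorithms for \suu. Their ratio is $O(\log n)$ for independent jobs, and it is polylogarithmic for chains, trees, and directed forests. They expected that these bounds were not tight. Crutchfield, Dzunic, Fineman, Karger, and Scott~\cite{CDFKS} then improved the ratio for independent jobs exponentially, to $O(\log\log\min\{m,n\})$, while their ratio for forests remained polylogarithmic. This leaves a basic question. Do trees also admit a doubly logarithmic, or even constant, approximation? We show that under a standard complexity assumption they do not.

\subsection{Our results}

Write $\QP=\mathrm{DTIME}(n^{\mathrm{polylog}\,n})$. We prove two lower bounds for each of three problems: approximating the optimum within any constant factor is NP-hard, and unless $\NP\subseteq\QP$, no quasi-polynomial-time algorithm approximates it within $(\log n)^\gamma$. Here $\gamma>0$ is an absolute constant. It is very small, and we make no attempt to optimize it. The problems are as follows.
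\begin{itemize}
\item Makespan scheduling of an out-tree or in-tree of $n$ unit jobs, each with a prescribed machine, with or without preemption (Theorem~\ref{thm:reliable}). This is a special case of preemptive scheduling of trees on unrelated machines.
\item \suu\ on a single \emph{binary} out-tree or in-tree of $n$ jobs, where each job can run on one machine only and succeeds there with probability $p$, for any fixed rational $p\in(0,1]$ (Theorem~\ref{thm:suu}).
\item Store-and-forward scheduling of simultaneous multicasts along given trees in an $n$-node network (Theorem~\ref{thm:multicast}).
\end{itemize}
Together with~\cite{LR}, the second result shows that the best polynomial-time ratio for \suu\ on out-trees, in-trees, and directed forests is $(\log(n+m))^{\Theta(1)}$, unless $\NP\subseteq\QP$.

We reduce from hypergraph coloring. As in the work of Guruswami, Ren, and Tang on general dags~\cite{GRT}, a color is read as a time offset and a hyperedge as a machine. If there is a good coloring, the jobs of a hyperedge can be made to arrive at their machine spread out in time. Otherwise some of them arrive together and must wait. The offsets are paid for once and the waiting many times, provided that the waiting times add up along one path.

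In a dag this is easy to arrange, since one job can wait for many others. In an out-tree we can only branch, with one branch for each guess about which jobs were delayed. Such guessing was used by Haeupler, Hershkowitz, and Wajc~\cite{HHW} to construct instances that have no short schedule. In a reduction it is expensive. A guess must describe the past of every job in a collision, and in the direct construction this past grows exponentially with the number of successive collisions. The instance is then doubly exponential in the gap.

Our construction instead nests $r$ time scales. Each scale doubles the gap and multiplies the size of the past by only a constant. The main difficulty is to show that the gaps multiply, because a schedule can stagger many copies of an inner gadget and run them as a pipeline. We handle this with an invariant saying that at most $(\ell/\lambda^s)^\kappa$ copies can get through scale $s$ in a window of length $\ell$. Here $\lambda$ is a constant and $\kappa$ is slightly \emph{larger} than one. This choice of exponent makes the contributions of short windows summable (Lemma~\ref{lem:sweep}).

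\subsection{Related work}

Malewicz~\cite{Mal} solved \suu\ exactly when the width of the dag and the number of machines are both constant, and proved that the general problem is NP-hard to approximate below $5/4$. The ratios of Lin and Rajaraman~\cite{LR} are $O(\log m\log^2 n)$ for collections of out-trees or in-trees and $O(\log m\log^2n\log(n+m)/\log\log(n+m))$ for directed forests. Crutchfield et al.~\cite{CDFKS} obtain $O(\log(n+m)\log n\log\log\min\{m,n\})$ for directed forests. Both papers use the chain decomposition of Kumar, Marathe, Parthasarathy, and Srinivasan~\cite{KMPS}, who gave polylogarithmic approximations for forests on unrelated machines.

Lower bounds for \suu\ can also be drawn from deterministic scheduling. Job shops with unit operations are NP-hard to approximate below $5/4$~\cite{Wil}, and they are instances of \suu\ with disjoint chains. Mastrolilli and Svensson~\cite{MS} proved a nearly logarithmic lower bound for general job shops. They reduce from graph coloring and use the many time scales of a construction of Feige and Scheideler~\cite{FS}. Their bound depends on long operations that may not be interrupted. It therefore does not transfer to \suu, where a machine may switch jobs after every step.

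The closest result to ours is due to Guruswami, Ren, and Tang~\cite{GRT}. They study unit jobs with prescribed machines and an \emph{arbitrary} dag, the unique-machine problem of Davies et al.~\cite{DKR}, and prove lower bounds of the same two forms as ours. We use their encoding of colors as offsets, and like them we amplify a coloring gap with the hypergraph composition of Erd\H{o}s and Lov\'asz~\cite{EL}. Their dags split and rejoin in every layer. Theorem~\ref{thm:reliable} obtains both of their conclusions for a single tree, with a different constant $\gamma$.

For packets that travel along given paths, Leighton, Maggs, and Rao~\cite{LMR} showed that there are schedules of length $O(C+D)$, where $C$ is the congestion and $D$ the dilation. These schedules can be found efficiently~\cite{LMRi}, which gives a constant-factor approximation. For multicast trees, Haeupler et al.~\cite{HHW} gave schedules of length $O(C+D+\log^2 n)$, as well as instances that need $CD/2$ rounds when $D$ is at most about $\log\log n$. Their lower bound compares the optimum with $C+D$, whereas ours concerns the complexity of approximating the optimum itself.

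\section{Schedules, colorings, and sweeps}

This section defines the scheduling models (\S\ref{sec:schedules}), states the coloring problems from which we reduce (\S\ref{sec:colorings}), and proves a lemma about tokens on a line that drives the lower bound (\S\ref{sec:sweeps}). Logarithms are to base two unless written $\ln$.

\subsection{Schedules}\label{sec:schedules}

A job of an \suu\ instance is \emph{eligible} if it is unfinished and all its predecessors are complete. In each step a \emph{schedule} assigns every machine to at most one eligible job, and its choice may depend on all earlier outcomes. Attempts succeed independently, and a job is complete once some attempt at it has succeeded. We write $\topt$ for the least expected makespan of any schedule.

In an \emph{out-tree} all arcs point away from the root, and in an \emph{in-tree} they point toward it. A tree is \emph{binary} if each node has at most two children.

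\begin{definition}
An instance is \textbf{$p$-dedicated} if every job $j$ has a machine $\mu(j)$ with $p_{\mu(j)j}=p$, and $p_{ij}=0$ for all $i\ne\mu(j)$.
\end{definition}

A $1$-dedicated instance is deterministic. For such instances we also consider \emph{preemptive} schedules, in which the unit of processing of a job may be split over several real time intervals.

Our reduction builds an out-forest whose non-root nodes are unit jobs, partitioned into groups called \emph{stations}. A station will be served by $Z$ machines. We take $Z=1$ everywhere except in \S\ref{sec:multicast}. The lower bound uses only the following property of a schedule.

\begin{definition}\label{def:timetable}
A \textbf{$Z$-timetable} is a map $\tau$ from the nodes to $[0,\infty)$ that is nondecreasing along arcs and has the following property. For every station and all reals $t\ge0$ and $\ell>0$, at most $Z\lfloor\ell\rfloor$ jobs $x$ of the station satisfy both $\tau(\mathrm{parent}(x))\ge t$ and $\tau(x)<t+\ell$.
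\end{definition}

\begin{proposition}\label{prop:timetable}
Suppose that the jobs of each station are divided among at most $Z$ machines, and consider a preemptive schedule. For a job $x$, let $\tau(x)$ be its completion time. For a root $x$, let $\tau(x)\ge0$ be any time before which no child of $x$ starts. Then $\tau$ is a $Z$-timetable.
\end{proposition}

\begin{proof}
The precedence constraints make $\tau$ nondecreasing along arcs. Every job counted in Definition~\ref{def:timetable} is processed entirely within $[t,t+\ell)$, so one machine accounts for at most $\lfloor\ell\rfloor$ of them.
\end{proof}

\subsection{Hypergraph colorings}\label{sec:colorings}

The chromatic number $\chi(G)$ of a hypergraph $G$ is the least number of colors in a vertex coloring with no monochromatic edge. We rely on two published results.

\begin{theorem}\label{thm:coloring}
\leavevmode
\begin{enumerate}
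\item[(a)] \textup{(Guruswami, H\aa stad, and Sudan~\cite{GHS}.)} For every constant $X\ge2$, it is NP-hard to distinguish $4$-uniform hypergraphs $G$ with $\chi(G)\le 2$ from those with $\chi(G)>X$.
\item[(b)] \textup{(Khot and Saket~\cite{KS}; see also~\cite{Hua}.)} There are a constant $\delta>0$ and a quasi-polynomial-time reduction from 3SAT to $12$-uniform hypergraphs $G$ with the following property. If the formula is satisfiable then $\chi(G)\le2$. Otherwise $\chi(G)>2^{(\log\nu)^\delta}$, where $\nu$ is the number of vertices of $G$.
\end{enumerate}
\end{theorem}

From now on $G$ is a $q$-uniform hypergraph with $\nu$ vertices and at least one edge, where $q\in\{4,12\}$. We fix some constants, all of which depend only on $q$. Choose an integer $g\ge1$ with $q^g>(q-1)^{g+1}$, and put
\[
\kappa=1+\frac1g,\qquad A=1+\frac{2^\kappa}{2^{1/g}-1}.
\]
Then $q>(q-1)^\kappa$. We can therefore choose an integer $k\ge1$ so large that the numbers
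\[
Q=q^k,\qquad b=(q-1)^k,\qquad B=2^k,\qquad \lambda=6Bb
\]
satisfy $Q\ge A(6b)^\kappa$. Equivalently,
\begin{equation}\label{eq:choice}
\frac{A}{Q B^\kappa}\le\frac1{\lambda^\kappa}.
\end{equation}
A coloring with the colors $\{0,\dots,B-1\}$ is \emph{balanced} on an edge if no color occurs more than $b$ times in that edge. The next lemma is the composition of~\cite{EL}, as used in~\cite{GRT}.

\begin{lemma}\label{lem:compose}
From $G$ one can construct in polynomial time a $Q$-uniform hypergraph $H=(V,E)$ with $|V|=\nu^k$ and $\chi(H)\ge\chi(G)$. If $\chi(G)\le2$, then $H$ has a coloring that is balanced on every edge.
\end{lemma}

\begin{proof}
Let $H_1=G$. The vertex set of $H_{i+1}$ is $V(G)\times V(H_i)$. Its edges are the sets $\bigcup_{u\in e}\{u\}\times f_u$, where $e$ is an edge of $G$ and each $f_u$ is an edge of $H_i$. Let $H=H_k$.

Given a proper $2$-coloring of $G$, color each vertex of $H_i$ with the string of colors of its $i$ coordinates. By induction, each string occurs at most $(q-1)^i$ times in an edge.

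Now color $H_{i+1}$ with fewer than $\chi(G)$ colors. By induction, each copy $\{u\}\times V(H_i)$ contains a monochromatic set $\{u\}\times f_u$ with $f_u$ an edge of $H_i$. Give $u$ the color of this set. Some edge $e$ of $G$ is then monochromatic, and so is $\bigcup_{u\in e}\{u\}\times f_u$.
\end{proof}

\subsection{Sweeping an interval}\label{sec:sweeps}

Let $I=[t,t+\ell)$. The \emph{pieces of depth $d$} are the $2^d$ half-open intervals of equal length that partition $I$. List all pieces of depths $k,k+1,\dots,(g+1)k$ in order of their left endpoints, placing longer pieces first in case of a tie. Call this list $I_1,\dots,I_R$. Its length
\[
R=\sum_{d=k}^{(g+1)k}2^d
\]
is a constant.

A \emph{sweep} of $I$ is a process with $R$ rounds on a finite set of tokens placed in $[t,\infty)$. A token is \emph{active} in round $j$ if it lies in $I_j$ at the start of the round and has been active in fewer than $2B$ earlier rounds. During the round each active token moves to the right or stays where it is. The other tokens do not move.

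\begin{lemma}\label{lem:sweep}
Let $a>0$. Suppose that, for every $j$, at most $a|I_j|^\kappa$ of the tokens active in round $j$ are still in $I_j$ at the end of that round. Then at most $Aa(\ell/B)^\kappa$ tokens lie in $I$ at the end of the sweep.
\end{lemma}

\begin{proof}
A token that is to the left of $I_j$ at the start of round $j$ never moves again, because of the order of the pieces. A token that is to the right of $I_j$ remains so. This gives the following fact.
\begin{quote}
$(*)$ A token that lies in $I_j$ at some moment after round $j$ lay in $I_j$ both at the start and at the end of round $j$.
\end{quote}

We first count the tokens that are active $2B$ times. Consider a piece $I_j$ of depth $d>k$, and let $I_i$ be the piece of depth $d-1$ that contains it. Then $i<j$. A token active in round $j$ had not yet been active $2B$ times at the start of round $i$. By $(*)$, it was therefore active in round $i$ and stayed in $I_i$. Hence at most $a(2\ell/2^d)^\kappa$ tokens are active in round $j$. The total number of activations in rounds of depth greater than $k$ is thus at most
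\[
\sum_{d>k}2^d\,a\Bigl(\frac{2\ell}{2^d}\Bigr)^{\kappa}
=2^\kappa a\ell^\kappa\sum_{d>k}2^{-d/g}
=(A-1)\,a\ell^\kappa B^{-1/g}.
\]
Only $B$ rounds have depth $k$, so a token that is active $2B$ times accounts for at least $B$ of these activations. There are at most $(A-1)a(\ell/B)^\kappa$ such tokens.

Next consider a token that is active fewer than $2B$ times and ends in $I$. It ends in some piece $I_j$ of the largest depth $d=(g+1)k$. By $(*)$, it was active in round $j$ and stayed in $I_j$. Since $d/g=\kappa k$, the number of these tokens is at most
\[
2^d a(\ell/2^d)^\kappa=a\ell^\kappa2^{-d/g}=a(\ell/B)^\kappa.
\]
Adding the two bounds proves the lemma.
\end{proof}

Neither the number of rounds nor the bound in Lemma~\ref{lem:sweep} depends on the number of tokens. This is what will keep our instances small.

\section{Reliable machines}\label{sec:reliable}

In this section we build a forest $F$ from the hypergraph $H$ (\S\ref{sec:forest}). We show that it has a short schedule when $G$ is $2$-colorable (\S\ref{sec:short}) and that it has none when $\chi(G)$ is large (\S\ref{sec:long}). We then derive the hardness of $1$-dedicated trees (\S\ref{sec:hardness}).

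The construction takes two integer parameters, $r\ge1$ and $Z$ with $1\le Z\le Q^r$. We set
\[
T=(3Bb)^r,\qquad K=Q^{2r},\qquad S=Q^{Rr},\qquad X_r=R\,(2B+1)^{K}.
\]
Note that $\lambda^r=2^rT$.

\subsection{The forest}\label{sec:forest}

Every job will carry a label, which records a vertex of $H$ and a counter for each of the $r$ time scales, starting with the coarsest.

\begin{definition}
A \textbf{word} of length $i$, where $0\le i\le r$, is a sequence
\[
w=\bigl(z;(v_1,c_1),\dots,(v_i,c_i)\bigr)
\]
with an \emph{index} $z\in\{1,\dots,Z\}$, vertices $v_1,\dots,v_i\in V$, and \emph{counters} $c_1,\dots,c_i\in\{0,\dots,2B-1\}$. We write $w\cdot(v,c)$ for $w$ with one more pair appended. A word \emph{extends} each of its prefixes, including itself. A \textbf{label} is a word of length $r$. A label $\alpha$ \textbf{precedes} a label $\beta$ if $\alpha$ extends $w\cdot(v,c)$ and $\beta$ extends $w\cdot(v,c')$, for some $w$, some $v$, and some $c<c'$.
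\end{definition}

The next definition specifies which labels may meet in one station.

\begin{definition}
A \textbf{bundle} of depth $0$ is any set of words of length $0$. Let $P$ be a bundle of depth $i<r$. For every subset $P'\subseteq P$, edge $e\in E$, and function $c:P'\to\{0,\dots,2B-1\}$, the set
\[
\{\,w\cdot(v,c(w)) : w\in P',\ v\in e\,\}
\]
is a bundle of depth $i+1$. There are no other bundles.
\end{definition}

Thus a bundle of depth $i$ is built from a sequence of edges $e_1,\dots,e_i$, and it has at most $ZQ^i\le K$ words. All the one-pair extensions of a given word receive the same counter.

We now define nodes, stations, and their \emph{histories} together, by induction.
\begin{itemize}
\item For each index $z$ there is a root. Its history is empty.
\item A node \emph{may precede} a label $\beta$ if it is the root for the index of $\beta$, or if it is a job whose label precedes $\beta$.
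\item A station is a function $\sigma$ defined on a nonempty bundle of depth $r$. It maps each label $\beta$ of the bundle to a previously defined node $\sigma(\beta)$ that may precede $\beta$. It need not be injective.
\item For each $\beta$ in its domain, the station $\sigma$ has one job $(\sigma,\beta)$. This job has label $\beta$ and parent $\sigma(\beta)$.
\item The history of $\sigma$ is the union of $\{\sigma\}$ and the histories of all the nodes $\sigma(\beta)$. Each job of $\sigma$ has the same history as $\sigma$.
\end{itemize}
The forest $F$ consists of the $Z$ roots and the jobs of \emph{all} stations whose history has at most $S$ elements. The history of a job contains that of its parent, so the parent of a job of $F$ is in $F$. Hence $F$ is a forest of $Z$ out-trees, and tree $z$ contains exactly the jobs whose labels have index $z$.

\begin{lemma}\label{lem:size}
The forest $F$ has at most $\nu^{2^{O(r)}}$ nodes and can be constructed in time $\nu^{2^{O(r)}}$.
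\end{lemma}

\begin{proof}
There are $Z(2B|V|)^r=\nu^{O(r)}$ labels. To describe a station of $F$, list its history so that each station comes after all the other stations in its own history. For each listed station give its at most $K$ labels. For each label give the parent, which is either a root or is specified by an earlier position in the list and a label. This takes $O(SK(\log S+r\log\nu))=2^{O(r)}\log\nu$ bits, which bounds the number of stations. Each station has at most $K$ jobs.

There are at most $2^Z(|E|(2B+1)^K)^r$ bundles of depth $r$, and we can enumerate them from the definition. Start with the roots and make $S$ passes. In each pass, try every bundle and every assignment of existing nodes to its labels, and keep the resulting stations whose history has size at most $S$. A parent has a strictly smaller history than its child, so a station with a history of size $i$ is found by pass $i$. Each pass takes time $\nu^{2^{O(r)}}$.
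\end{proof}

\subsection{A short schedule from a balanced coloring}\label{sec:short}

Given a coloring $\varphi:V\to\{0,\dots,B-1\}$, define the \emph{slot} of a label $\beta=(z;(v_1,c_1),\dots,(v_r,c_r))$ by
\[
\theta_\varphi(\beta)=\sum_{i=1}^r\bigl(\varphi(v_i)+c_i\bigr)(3B)^{r-i}.
\]
The numbers $\varphi(v_i)+c_i$ are less than $3B$, so they are the digits of $\theta_\varphi(\beta)$ in base $3B$. In particular, $0\le\theta_\varphi(\beta)<(3B)^r$.

\begin{lemma}\label{lem:slots}
\leavevmode
\begin{enumerate}
\item[(i)] If $\alpha$ precedes $\beta$, then $\theta_\varphi(\alpha)<\theta_\varphi(\beta)$.
\item[(ii)] Let $P$ be a bundle built from $e_1,\dots,e_r$, and let $\varphi$ be balanced on these edges. Then at most $b^r$ labels of $P$ have any given index and slot.
\item[(iii)] Suppose that $\chi(G)\le2$ and $Z=1$. With one machine for each station, the jobs of $F$ can be scheduled without preemption in $T$ steps.
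\end{enumerate}
\end{lemma}

\begin{proof}
(i) The digits of the two slots agree on the common prefix $w$. The next digits are $\varphi(v)+c<\varphi(v)+c'$.

(ii) The slot prescribes every digit. Suppose that a prefix $w$ of length $i-1$ has been chosen. The next counter is $c(w)$, so the $i$th digit determines $\varphi(v_i)$. This leaves at most $b$ choices of $v_i\in e_i$.

(iii) By Lemma~\ref{lem:compose}, we may take $\varphi$ balanced on every edge. Run the slots in order, giving $b^r$ steps to each. By (ii), each machine can process all its jobs of a slot within that slot. By (i), the precedence constraints hold.
\end{proof}

\subsection{No short schedule when the chromatic number is large}\label{sec:long}

Throughout this subsection we assume that $\chi(G)>X_r$, and hence that $\chi(H)>X_r$. We fix a $Z$-timetable $\tau$ for $F$. Our aim is to find a node at which $\tau$ is large. We do this by following many paths of $F$ at once and steering them into common stations.

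A node is \emph{ready} for a word $w$ if it may precede every label that extends $w$. A node $y$ \emph{continues $x$ inside $w$} if either $y=x$, or $y$ is a descendant of $x$ whose label extends $w$. In both cases $\tau(y)\ge\tau(x)$.

\begin{lemma}\label{lem:push}
Let $0\le s\le r$, let $P$ be a bundle of depth $r-s$, and let $I=[t,t+\ell)$ with $t\ge0$ and $\ell>0$. For each $w\in P$, let $x_w$ be a node of $F$ that is ready for $w$ and has $\tau(x_w)\ge t$. Let $\cH$ be a set of stations that contains the history of every $x_w$, and assume that $|\cH|+Q^{Rs}\le S$. Then there are nodes $y_w$ of $F$, one for each $w\in P$, such that
\begin{enumerate}
\item[(a)] $y_w$ continues $x_w$ inside $w$;
\item[(b)] the histories of the $y_w$ together contain at most $Q^{Rs}$ stations outside $\cH$;
\item[(c)] at most $Z(\ell/\lambda^s)^\kappa$ words $w\in P$ have $\tau(y_w)\in I$.
\end{enumerate}
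\end{lemma}

\begin{proof}
We use induction on $s$. The statement is trivial when $P$ is empty, so assume it is not.

Let $s=0$. The map $\sigma:w\mapsto x_w$ is a station. Its history is contained in $\cH\cup\{\sigma\}$, which has at most $S$ elements, so its jobs are in $F$. Put $y_w=(\sigma,w)$. Properties (a) and (b) are immediate. The $y_w$ are distinct jobs of one station, and their parents have $\tau\ge t$. So at most $Z\lfloor\ell\rfloor\le Z\ell^\kappa$ of them have $\tau(y_w)\in I$, which is (c).

Now let $s\ge1$, and let $I_1,\dots,I_R$ be the pieces of $I$ as in \S\ref{sec:sweeps}. Put
\[
a=\frac{Z}{Q\,\lambda^{\kappa(s-1)}},\qquad h_0=0,\qquad h_j=Qh_{j-1}+Q^{R(s-1)}\quad(1\le j\le R).
\]
Then $h_j=Q^{R(s-1)}(1+Q+\dots+Q^{j-1})\le Q^{Rs}$ for every $j\le R$. We will carry out a sweep of $I$ with one token for each word of $P$. We try to do so for all the vertices of $H$ in parallel, and show that the attempt succeeds for at least one of them.

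\medskip\noindent\textbf{Runs.}
Let $v\in V$ and $0\le j\le R$. Consider a family of nodes $y_w^i$ of $F$, for $w\in P$ and $0\le i\le j$, with $y_w^0=x_w$. Call $w$ \emph{active} in round $i$ if $\tau(y_w^{i-1})\in I_i$ and $c_w^i<2B$, where $c_w^i$ is the number of rounds before round $i$ in which $w$ was active. The family is a \emph{$v$-run of length $j$} if the following hold for $1\le i\le j$.
\begin{enumerate}
\item[(R1)] If $w$ is active in round $i$, then $y_w^i$ continues $y_w^{i-1}$ inside $w\cdot(v,c_w^i)$. Otherwise $y_w^i=y_w^{i-1}$.
\item[(R2)] At most $a|I_i|^\kappa$ words $w$ active in round $i$ have $\tau(y_w^i)\in I_i$.
\item[(R3)] The histories of the nodes $y_w^i$, $w\in P$, together contain at most $h_i$ stations outside $\cH$.
\end{enumerate}
Let $U_j$ be the set of vertices $v$ that have a $v$-run of length $j$. Then $V=U_0\supseteq U_1\supseteq\dots\supseteq U_R$.

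\medskip\noindent\textbf{Extending a run.}
Fix $j$ with $1\le j\le R$. For each $v\in U_{j-1}$ choose one $v$-run of length $j-1$, and denote its last nodes by $y_w^{j-1}(v)$. This run determines which words are active in round $j$, and their counters $c_w^j$. Call this information the \emph{$j$-type} of $v$. There are at most $(2B+1)^{|P|}\le(2B+1)^K$ possible $j$-types.

We claim that every edge $e\subseteq U_{j-1}$ whose vertices all have the same $j$-type contains a vertex of $U_j$. Let $P'$ be the common set of active words. Since the counters are common too,
\[
P_e=\{\,w\cdot(v,c_w^j): w\in P',\ v\in e\,\}
\]
is a bundle of depth $r-(s-1)$. With the word $w\cdot(v,c_w^j)$ we associate the node $y_w^{j-1}(v)$. We check that the lemma for $s-1$ applies to these nodes and the interval $I_j$.

First, $\tau(y_w^{j-1}(v))\in I_j$ because $w$ is active.

Second, $y_w^{j-1}(v)$ is ready for $w\cdot(v,c_w^j)$. Indeed, by (R1) this node is either $x_w$, or a job whose label extends $w\cdot(v,c)$ for some $c<c_w^j$. In the first case it is ready for $w$, and so for every extension of $w$. In the second case its label precedes every label that extends $w\cdot(v,c_w^j)$.

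Third, let $\cH'$ be the union of $\cH$ and the histories of all the nodes $y_w^{j-1}(v)$ with $w\in P$ and $v\in e$. By (R3), $|\cH'|\le|\cH|+Qh_{j-1}$. (For $j=1$ we simply have $\cH'=\cH$.) Hence
\[
|\cH'|+Q^{R(s-1)}\le|\cH|+h_j\le S.
\]

The induction hypothesis now gives a node $y_w^j(v)$ for each $w\in P'$ and $v\in e$, which continues $y_w^{j-1}(v)$ inside $w\cdot(v,c_w^j)$. The number of pairs $(w,v)$ with $\tau(y_w^j(v))\in I_j$ is at most
\[
Z\bigl(|I_j|/\lambda^{s-1}\bigr)^\kappa=Q\,a|I_j|^\kappa.
\]
Since $|e|=Q$, some $v\in e$ occurs in at most $a|I_j|^\kappa$ of these pairs. Extend the run of this $v$ by the nodes $y_w^j(v)$ for $w\in P'$, leaving the nodes of the other words unchanged. Then (R1) and (R2) hold for round $j$. The histories of the last nodes of the extended run contain at most $Q^{R(s-1)}$ stations outside $\cH'$, and so at most $h_j$ outside $\cH$. This is (R3). Thus $v\in U_j$, as claimed.

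\medskip\noindent\textbf{Completing the sweep.}
Suppose that $U_R$ is empty. Then each vertex $v$ lies in $U_{j-1}\setminus U_j$ for exactly one $j$. Color $v$ with the pair consisting of this $j$ and the $j$-type of $v$. By the claim, no edge is monochromatic. At most $R(2B+1)^K=X_r$ colors are used, which contradicts $\chi(H)>X_r$.

So some vertex has a run of length $R$. Put $y_w=y_w^R$. Property (a) follows from (R1), and (b) follows from (R3). Regard $\tau(y_w^j)$ as the position of token $w$ after round $j$. By (R1) these positions form a sweep of $I$, and (R2) is the hypothesis of Lemma~\ref{lem:sweep}. By that lemma and~\eqref{eq:choice}, the number of words with $\tau(y_w)\in I$ is at most
\[
Aa\Bigl(\frac{\ell}{B}\Bigr)^\kappa
=\frac{A}{QB^\kappa}\cdot\frac{Z\ell^\kappa}{\lambda^{\kappa(s-1)}}
\le Z\Bigl(\frac{\ell}{\lambda^s}\Bigr)^\kappa.
\]
This proves (c).
\end{proof}

\begin{theorem}\label{thm:long}
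If $\chi(G)>X_r$, then for every $Z$-timetable $\tau$ of $F$ there is a node $y$ with $\tau(y)\ge2^rT$.
\end{theorem}

\begin{proof}
Let $0<\ell<\lambda^r$. Apply Lemma~\ref{lem:push} with $s=r$, $I=[0,\ell)$, and $\cH=\emptyset$. Take for $P$ all $Z$ words of length $0$, and for the nodes $x_w$ the corresponding roots. Fewer than $Z$ words have $\tau(y_w)\in I$, so some node has $\tau\ge\ell$. As $F$ is finite, letting $\ell$ tend to $\lambda^r=2^rT$ proves the theorem.
\end{proof}

\subsection{Hardness of approximation}\label{sec:hardness}

It remains to choose $r$. We do this once for all three of our problems.

\begin{lemma}\label{lem:param}
Let $\Pi$ be a minimization problem and let $c>0$ be a constant. Suppose that, for $q\in\{4,12\}$, one can compute from $G$ and $r$ in time $\nu^{2^{O(r)}}$ an instance of $\Pi$ and a number $Y>0$ with the following property. The optimum is at most $Y$ if $\chi(G)\le2$, and at least $c\,2^rY$ if $\chi(G)>X_r$. Then approximating $\Pi$ within any constant factor is NP-hard. Moreover, unless $\NP\subseteq\QP$, no quasi-polynomial-time algorithm approximates $\Pi$ within $(\log n)^\gamma$ on instances of size $n$. Here $\gamma>0$ depends only on the constant in the term $O(r)$.
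\end{lemma}

\begin{proof}
When $r$ is a constant, the construction takes polynomial time and $X_r$ is a constant. The gap $c\,2^r$ can be made arbitrarily large, so Theorem~\ref{thm:coloring}(a) gives the first assertion.

For the second, take $G$ from Theorem~\ref{thm:coloring}(b). We may assume that $\nu$ is large, since small hypergraphs can be tested for $2$-colorability directly. Let $r=\lfloor\varepsilon\log\log\nu\rfloor$. Since $\log X_r=2^{O(r)}$, a sufficiently small constant $\varepsilon>0$ ensures both that $X_r\le2^{(\log\nu)^\delta}$ and that the construction takes time at most $2^{(\log\nu)^2}$. Then $\log n\le(\log\nu)^2$. With $\gamma=\varepsilon/3$, the gap satisfies
\[
c\,2^r\ge\frac c2(\log\nu)^\varepsilon>2(\log\nu)^{2\varepsilon/3}\ge2(\log n)^\gamma .
\]
A quasi-polynomial-time $(\log n)^\gamma$-approximation would therefore decide 3SAT in quasi-polynomial time.
\end{proof}

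We apply the lemma to three constructions, and $\gamma$ denotes the least of the three resulting constants.

\begin{theorem}\label{thm:reliable}
Consider $1$-dedicated instances with $n$ jobs whose dependency graph is an out-tree. It is NP-hard to approximate the optimal makespan within any constant factor. Unless $\NP\subseteq\QP$, no quasi-polynomial-time algorithm approximates it within $(\log n)^\gamma$. The same holds for in-trees, and in both cases it also holds when preemption is allowed.
\end{theorem}

\begin{proof}
Build $F$ with $Z=1$ and give each station one machine. Make the root a job with a machine of its own. If $\chi(G)\le2$, Lemma~\ref{lem:slots}(iii) gives a nonpreemptive schedule of length at most $T+1\le2T$. If $\chi(G)>X_r$, then by Proposition~\ref{prop:timetable} and Theorem~\ref{thm:long} every preemptive schedule has length at least $2^rT$. Lemmas~\ref{lem:size} and~\ref{lem:param} give the result for out-trees. Reversing all arcs does not change the optimum, because schedules can be reversed in time. This gives the result for in-trees.
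\end{proof}

\section{Unreliable machines and multicasts}

Theorem~\ref{thm:reliable} is already a lower bound for \suu, but its instances have large degrees and no failures. In \S\ref{sec:binary} we show that neither feature is needed. In \S\ref{sec:multicast} we use a larger value of $Z$ to ensure that no tree visits a machine twice, and obtain the result on multicasts.

\subsection{Binary trees with a common success probability}\label{sec:binary}

Fix a rational $p\in(0,1]$. Start from the out-tree in the proof of Theorem~\ref{thm:reliable}. Let $N\ge2$ be its number of nodes, and let $L=\lceil\log N\rceil$.

We replace each node $x$ by a \emph{block}. The block begins with a chain of $L$ jobs on the machine of $x$. If $x$ has children, the chain is followed by a balanced binary out-tree with one leaf for each child. Every job of this binary tree has a machine of its own, and each leaf precedes the first job in the block of the corresponding child. Every job succeeds on its machine with probability $p$. The result is a $p$-dedicated binary out-tree with at most $N(L+2)$ jobs. Reversing all arcs gives a binary in-tree.

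\begin{lemma}\label{lem:blocks}
The following holds for both of these instances. If $\chi(G)\le2$, then $\topt\le24LT/p$. If $\chi(G)>X_r$, then every execution of every schedule takes at least $2^rLT$ steps.
\end{lemma}

\begin{proof}
Suppose that $\chi(G)\le2$. Take the schedule of length at most $T+1$ for the original tree, and turn each of its steps into a phase. For the in-tree, run the phases in reverse order. In a phase we attempt every eligible job in the blocks of the nodes of that step, until all these blocks are complete. Different blocks of a phase use different machines, and a chain has at most one eligible job at a time. So this is a valid schedule.

Let $W_j$ be the number of attempts needed by job $j$. These variables are independent, and $\Pr[W_j>u]\le\exp(-p(u-1))$ for all real $u\ge1$. Thus $W_j$ is stochastically dominated by one plus an exponential variable of rate $p$, and
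\[
\mathrm{E}[\exp(pW_j/2)]\le2\exp(p/2)<4.
\]
The length $\Lambda$ of a phase is the largest sum of the $W_j$ along a maximal path in one of its blocks. There are at most $2N\le2^{2L}$ such paths, and each has at most $2L+1\le3L$ jobs. By Jensen's inequality,
\[
\mathrm{E}[\Lambda]\le\frac2p\ln\mathrm{E}[\exp(p\Lambda/2)]\le\frac2p\ln\bigl(2^{2L}4^{3L}\bigr)\le\frac{12L}p .
\]
There are at most $2T$ phases, which gives the first assertion.

Suppose now that $\chi(G)>X_r$, and consider an execution that completes all jobs. Keep only its successful attempts, and in the case of the in-tree reverse time. This gives a schedule of the binary out-tree in which each job takes one step. Regard the $L$ chain jobs of a node as parts of a single job, and divide all times by $L$. We obtain a preemptive schedule of the original tree. By Proposition~\ref{prop:timetable} and Theorem~\ref{thm:long}, its length is at least $2^rT$.
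\end{proof}

Applying Lemma~\ref{lem:param} with $Y=24LT/p$ and $c=p/24$, we obtain our main result.

\begin{theorem}\label{thm:suu}
Fix a rational $p\in(0,1]$, and consider $p$-dedicated \suu\ instances with $n$ jobs whose dependency graph is a binary out-tree. It is NP-hard to approximate $\topt$ within any constant factor. Unless $\NP\subseteq\QP$, no quasi-polynomial-time algorithm approximates $\topt$ within $(\log n)^\gamma$, where $\gamma>0$ is an absolute constant. The same holds for binary in-trees.
\end{theorem}

Every machine in these instances has a job, so $m\le n$.

\begin{remark}
An algorithm for \suu\ may produce a schedule without estimating its expected makespan. Lemma~\ref{lem:blocks} covers such algorithms as well, provided that each step of the schedule can be computed within the stated time bound. We simulate the schedule for $2^rLT-1$ steps. If $\chi(G)>X_r$, it never finishes. If $\chi(G)\le2$ and the gap is at least twice the approximation ratio, it finishes with probability at least $1/2$, by Markov's inequality. For $p=1$ and a deterministic algorithm this test is deterministic, and the complexity assumptions are unchanged. In the other cases the assumptions become $\NP\ne\mathrm{RP}$ and $\NP\not\subseteq\mathrm{RTIME}(n^{\mathrm{polylog}\,n})$, respectively.
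\end{remark}

\subsection{Simultaneous multicasts}\label{sec:multicast}

An instance of the simultaneous multicast problem~\cite{HHW} is a simple undirected graph with a collection of rooted subtrees. The root of each tree holds a packet, which must reach all leaves of that tree along the edges of that tree. Nodes may copy packets, and each edge carries at most one packet per round. The goal is to minimize the number of rounds.

We will represent machines by edges, so a tree must have at most one job on each machine. To arrange this, build $F$ with $Z=Q^r$ and split each station as follows.

\begin{lemma}\label{lem:split}
There is an integer $\Delta=O(b^r)$ for which the following holds. In time $\nu^{2^{O(r)}}$, one can divide the jobs of each station among $Z$ machines so that
\begin{enumerate}
\item[(i)] each machine has at most one job of each tree;
\item[(ii)] for every coloring $\varphi$ that is balanced on all edges of $H$, each machine has at most $\Delta$ jobs in any one slot.
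\end{enumerate}
\end{lemma}

\begin{proof}
Fix a station, and edges $e_1,\dots,e_r$ from which its bundle is built. A label of the bundle is determined by its index $z$ and its vertex tuple $(v_1,\dots,v_r)\in e_1\times\dots\times e_r$, because each counter is a function of the preceding prefix. Number these $Q^r=Z$ tuples from $0$ to $Z-1$. Given shifts $\pi_1,\dots,\pi_Z\in\{0,\dots,Z-1\}$, place the job with index $z$ and tuple number $u$ on machine $(u+\pi_z)\bmod Z$ of the station. Then (i) holds for any shifts.

Choose the shifts independently and uniformly. Fix a machine, a slot, and a coloring of $e_1\cup\dots\cup e_r$ that is balanced on these edges. Such a coloring determines the slots of all labels in the bundle. By Lemma~\ref{lem:slots}(ii), each tree has a job on this machine and in this slot with probability at most $b^r/Z$. These $Z$ events are independent. For $\Delta\ge6b^r$, the probability that at least $\Delta$ of them occur is at most
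\[
\binom Z\Delta\Bigl(\frac{b^r}Z\Bigr)^\Delta\le\Bigl(\frac{3b^r}\Delta\Bigr)^\Delta\le2^{-\Delta}.
\]
There are at most $M=Z(3B)^rB^{Qr}=2^{O(r)}$ choices of the machine, the slot, and the coloring. Put $\Delta=6b^r+\lceil\log M\rceil$, which is $O(b^r)$ because $b\ge2$. By a union bound, some shifts give fewer than $\Delta$ jobs for all these choices at once, and such shifts satisfy (ii). We find them by trying all $Z^Z=2^{2^{O(r)}}$ possibilities. This does not require knowing a coloring of $H$.
\end{proof}

We now build the network. For each machine $\mu$ that has a job, create two nodes $\mu^-$ and $\mu^+$, joined by an edge. For each root of $F$, create a source node. For each job $x$, create a node $u_x$ and join it to two other nodes. The first is $\mu(x)^-$. The second is $\mu(x')^+$ if the parent $x'$ of $x$ is a job, and is the source of $x'$ if $x'$ is a root.

In this way each job $x$ corresponds to a path of three edges: the two edges at $u_x$, followed by the edge of its machine. Multicast tree $z$ is the union of these paths over the jobs of tree $z$ of $F$, rooted at source $z$. By Lemma~\ref{lem:split}(i) it is indeed a tree. Only the edges of machines are shared between multicast trees. The network has at most three times as many nodes as $F$.

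\begin{theorem}\label{thm:multicast}
It is NP-hard to approximate the length of the shortest simultaneous multicast schedule within any constant factor. Unless $\NP\subseteq\QP$, no quasi-polynomial-time algorithm approximates it within $(\log n)^\gamma$ on $n$-node networks.
\end{theorem}

\begin{proof}
Suppose that $\chi(G)\le2$. Take a coloring that is balanced on all edges of $H$, and give $\Delta$ steps to each slot. By Lemmas~\ref{lem:slots}(i) and~\ref{lem:split}(ii), the jobs can be scheduled in $\Delta(3B)^r=O(T)$ steps. If job $x$ runs in step $i$, send its packet over the three edges of $x$ in rounds $3i-2$, $3i-1$, and $3i$. This is a multicast schedule of length $Y=3\Delta(3B)^r=O(T)$ or less.

Suppose that $\chi(G)>X_r$, and consider any multicast schedule. For a job $x$ of tree $z$, let $\tau(x)$ be the round in which packet $z$ first reaches $\mu(x)^+$. Let $\tau$ be zero at the roots. Then $\tau$ increases strictly along arcs, and jobs of the same machine receive different values. So $\tau$ gives the completion times of a schedule of $F$ with $Z$ machines per station. By Proposition~\ref{prop:timetable} and Theorem~\ref{thm:long}, the multicast schedule has at least $2^rT$ rounds. Lemma~\ref{lem:param} completes the proof.
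\end{proof}

\section{Open problems}

Unless $\NP\subseteq\QP$, the best approximation ratio for \suu\ on trees lies between two positive powers of $\log(n+m)$. We have not determined the exponent, and our $\gamma$ is far below the exponents of the known algorithms. The main loss is that each scale multiplies the size of a history by $Q^R$ in return for doubling the gap. It would also be interesting to prove a polylogarithmic lower bound assuming only $\mathrm{P}\ne\NP$. Finally, our lower bound for multicasts takes the trees as given, and we do not know whether it persists when the algorithm may choose them.

\end{document}
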